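# Lifetime of Frontier Superposition: Birthday Barrier and Möbius Clip

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade transformer searches a graph by carrying a breadth-first frontier in one residual vector. Gu and Fu (2026) found that the optimal MLPs of this architecture form a manifold, the *Möbius attractor*. We ask how much reasoning depth that MLP buys when the width $d$ is far below the number $n$ of vertices. We answer for saturated softmax attention on Erdős–Rényi graphs of any constant mean degree $b>1$, with $n^{\Omega(1)}\le d\le n^{1/3}$.

Without an MLP there is a *birthday barrier*: a single head with arbitrary, layer-dependent, polynomially bounded weights loses the frontier by size $d^{1/2+o(1)}$. For scalar weights and embedding coherence $\bar\rho$, the barrier falls to $\bar\rho\,d^{1/2+o(1)}$. Sparse codes attain both bounds, so the most nearly orthogonal embeddings have the lowest barrier. An MLP on the Möbius attractor raises the capacity to the optimal $d^{1-o(1)}$, and so does a second head. The attainable depth therefore *doubles*, from $(\frac12+o(1))\log_b d$ to $(1+o(1))\log_b d$.

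## 1 Introduction

Gu and Fu (2026) study a transformer in which each layer attends to the edges leaving the current frontier and adds their targets to the residual stream. In their analysis, the MLP sets the mixing ratio between old and new vertices. That ratio is one number per layer, which suggests that well-chosen attention weights could replace the MLP. We ask: **how deep can a frontier superposition survive without the MLP, if all embeddings and attention weights are chosen optimally?**

**One head: the birthday barrier.** The frontier is lost at about $\sqrt d$ vertices (Theorem 1). Among that many random vertices, rank $d$ forces some interference. Moreover, a head that separates the frontier from the rest of the graph must multiply imbalances within the frontier by order $\log n$ per layer. With scalar weights, spreading the interference thinly only makes it appear sooner. The optimal embeddings make it large and rare (Theorem 2).

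**The MLP: the Möbius clip.** On the Möbius attractor, the residual connection and the ReLU combine into a clip, which erases imbalances before the next softmax sees them. The cascade then carries $d/\mathrm{polylog}(n)$ vertices, which is optimal up to logarithms. Two heads at different temperatures achieve the same without an MLP (Theorem 3).

The resulting law is that ***the Möbius attractor doubles the depth of frontier superposition.***

| Architecture | Largest frontier |
|---|---|
| one head, scalar weights, coherence at most $\rho$, for $d^{-1/2}\log^3n\le\rho\le\frac12$ | $\rho\,d^{1/2+o(1)}$ |
| one head, arbitrary weights | $d^{1/2+o(1)}$ |
| one head and a Möbius MLP, or two heads | $d^{1+o(1)}$ |

## 2 Related work

**Continuous-thought reasoning.** Zhu et al. (2025) construct frontier superposition with orthonormal embeddings, and already use a threshold MLP to equalise the weights. Zhu et al. (2026) analyse training with linear attention. The cascade model and the Möbius attractor are due to Gu and Fu (2026). These works do not bound what can be done without the MLP when $d\ll n$.

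**Capacity and collapse.** The closest work is Dinh and Pham (2026). They analyse one attention step applied to an ideal superposition. Under a kurtosis assumption, they show that filtering and balance are compatible only up to frontier size of order $d/\log^2n$. Their Remark 3.8 notes that the cross-polytope, with $2d$ tokens, avoids interference on random sets of size $o(\sqrt d)$.

We follow the network's own states through depth and make no moment assumption. The birthday scale then becomes a limit on all single-head weights. Our leakage requirement is stricter than theirs, and our balance requirement permits polynomially unequal weights. The barrier differs from the familiar $\sqrt d$ limit on worst-case coherence guarantees, since random frontiers of nearly linear size remain linearly decodable.

Backour (2026) proves that softmax feedback polarises a two-component mixture when its coupling is supercritical. The amplification mechanism below is the same. Here both the large coupling and the initial imbalance are proved to be unavoidable.

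**Tools.** Appendix B adapts the pointer-chasing induction of Nisan and Wigderson (1993); see also Guruswami and Onak (2016). Appendix C uses Kleitman's (1970) Littlewood–Offord inequality, the rank of perturbed identity matrices (Alon, 2009), and greedy neighbourhood growth as in Kleitman and Winston (1982). Our embeddings are superimposed codes (Kautz and Singleton, 1964), in the block form of Kane and Nelson (2014). The two-head construction is Richardson extrapolation. Ye et al. (2025) also subtract softmax maps, in order to cancel attention to irrelevant context.

## 3 Problem Setting

**Notation.** Write $\Lambda=\log n$. Fix constants $b>1$, $C\ge1$ and $K\ge3C+48$. Throughout, $n\to\infty$ and $n^{\Omega(1)}\le d\le n^{1/3}$. Implied constants do not depend on the weights. We omit integer rounding of large counts.

**Graph.** The directed graph $G$ on $[n]$ contains each non-loop edge independently with probability $b/n$. The root $r$ is independent of $G$. Let $X_s$ be the set of out-neighbours of $s$, and call $s$ *active* if $X_s\neq\emptyset$. Let $V_c$ be the vertices within $c$ hops of $r$, and let $L_c=V_c\setminus V_{c-1}$. The *frontier edges* $F_c$ are those with source in $L_c$.

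**Cascade architecture.** Embeddings $u_v\in\mathbb R^d$ are unit vectors, with coherence $\bar\rho=\max_{v\ne t}|\langle u_v,u_t\rangle|$. A *bare cascade* has keys $\phi_c(v)\in\mathbb R^d$ and values $\psi_c(v)\in\mathbb R^d$ of norm at most $n^C$. All of these are fixed before $G$ is drawn. Starting from $z_0=u_r$, it computes

$$
\ell_c(v)=\langle z_c,\phi_c(v)\rangle,\qquad
a^{(c)}_{s\to t}=\frac{e^{\ell_c(s)}}{\sum_{s'\to t'}e^{\ell_c(s')}},
$$

$$
\tilde z_{c+1}=z_c+\sum_{s\to t}a^{(c)}_{s\to t}\psi_c(t),\qquad z_{c+1}=\mathrm{LN}(\tilde z_{c+1}),
$$

where $\mathrm{LN}(x)=x/\max\{\|x\|,n^{-C}\}$. This covers arbitrary polynomially bounded QK and OV matrices in each layer.

The cascade is *scalar* if $\phi_c(v)=\beta_cu_v$ and $\psi_c(v)=\alpha_cu_v$. This is the model of Gu and Fu with the MLP removed and a floor in the normalisation.

**Holding the frontier.** A head at layer $c$ *holds the frontier* if $F_c\ne\emptyset$ and:

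- **(H1) No edge is dropped.** Every edge of $F_c$ receives attention at least $1/n$.
- **(H2) Attention is saturated.** Edges with source outside $V_c$ receive total attention at most $n^{-K}$.

Uniform attention gives each edge about $1/(bn)$, so (H1) is much weaker than equal weighting. Condition (H2) needs only a logit margin of order $\log n$.

Let $\mathcal H_D$ be the event that all heads in layers $0,\dots,D$ hold the frontier. A cascade *fails by depth $D$* if $\mathbb P[\mathcal H_D]\to0$. It *succeeds to depth $D$* if $\mathbb P[F_D\ne\emptyset,\ \text{not }\mathcal H_D]\to0$. At the depths of our constructions, $\mathbb P[F_D\neq\emptyset]$ is bounded away from zero.

## 4 The Birthday Barrier: how one head loses the frontier

### 4.1 No choice of weights passes $\sqrt d$

**Theorem 1 (Birthday barrier).**

*(I) Arbitrary weights. Every bare cascade fails by depth $D$ if*

$$D\ge\log_b\sqrt d+\frac{\log n}{\log\log n}.$$

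*(II) Scalar weights. Every scalar bare cascade fails by depth $D$ if*

$$D\ge\log_b(\bar\rho\sqrt d)+\frac{\log n}{\log\log n}.$$

In particular, suppose $\bar\rho=O(\sqrt{\log n/d})$. This holds for random spherical embeddings and under hypothesis (R4) of Gu and Fu. A scalar bare cascade then fails after $O(\log n/\log\log n)$ layers, when its frontier has only $d^{o(1)}$ vertices.

The proof has three ingredients.

1. The state $z_c$ depends on every edge of the graph, and the instability can amplify that dependence. A communication argument shows that a very accurate approximation of $z_c$ is nevertheless almost independent of the unexplored edges leaving $L_c$ (App. B).
2. A rank argument and anti-concentration produce $\log n$ vertices whose logits deviate slightly from the median (App. C).
3. Permuting labels between heavier and lighter edges shows that crosstalk rarely cancels such a deviation. Branching replaces the deviations that are cancelled or die out, and the others grow until (H1) fails (Apps. C and D).

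### 4.2 Sparse codes reach the barrier

**Theorem 2 (Matching construction).** *If $\rho\le\frac12$ and $1\le b^D\le\rho\sqrt d/\Lambda^3$, then some scalar bare cascade with $\bar\rho\le\rho$ succeeds to depth $D$.*

Each embedding has about $\Lambda/\rho$ nonzero coordinates. Below the birthday scale, the explored vertices have disjoint supports, so there is no crosstalk to amplify. The proof is in App. E.

## 5 The Möbius Clip: how the attractor doubles the depth

The equivariant MLP of Gu and Fu has one ReLU per vertex, with input gain $a$ and output gain $\eta$. Their attractor is $\{A=0\}$, where $A=1+\eta a$. At the point $a=1$, $\eta=-1$, with bias $-\theta$, the residual block is

$$\Phi_\theta(x)=x-\sum_{v\in[n]}\big(\langle x,u_v\rangle-\theta\big)_+\,u_v .$$

For orthonormal embeddings, it replaces each coefficient $p$ by $\min\{p,\theta\}$.

**Theorem 3 (Linear capacity).**

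*(I) Möbius clip. Let $b^D\le d/\Lambda^{32}$. Some scalar cascade with update $z_{c+1}=\mathrm{LN}(\Phi_{\theta_c}(\tilde z_{c+1}))$ succeeds to depth $D$. Given $F_D\ne\emptyset$, with probability $1-o(1)$ it also tracks the equal-weight state:*

$$\Big\|z_c-|V_c|^{-1/2}\sum_{v\in V_c}u_v\Big\|=O(\Lambda^{-10})\qquad\text{for all }c\le D.$$

*(II) Two heads. For the same depths, some cascade with two scalar heads per layer and no MLP succeeds to depth $D$.*

*(III) Ceiling. If $b^D\ge d\Lambda^3$, then every cascade with fixed keys in $\mathbb R^d$ fails by depth $D$, however its states are computed from $G$.*

In (I), the clip removes the inherited imbalance and leaves only crosstalk. In (II), let $a^\beta$ denote attention at inverse temperature $\beta$. The combination $2a^\beta-a^{2\beta}$ has zero derivative where the frontier logits are equal, so it squares small imbalances. Part (III) counts halfspaces. The proofs are in App. E.

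## 6 Conclusion and Discussion

**The question answered.** The optimal depth is $(\frac12+o(1))\log_bd$ for one head alone, and $(1+o(1))\log_bd$ with the Möbius MLP. Besides setting a mixing ratio, the attractor supplies error correction that no single-head weights can replace.

**Limitations and Outlook.** The theorems concern holding a frontier at one hop per layer, with keys determined by sources and values by targets. They do not rule out other algorithms for reachability, and they say nothing about training. The clip uses $n$ hidden units, whereas the two-head construction uses none. We have not proved the barrier for $d>n^{1/3}$ or for constant leakage in (H2). The logarithmic factors are not optimised.

## A Core lemmas

We condition on $r$ throughout.

**Lemma 4 (Frontier growth).** *Let $b^D\le n^{0.35}$. With probability $1-o(1)$, the edges leaving vertices of $V_D$ form a tree, and either $F_D=\emptyset$ or*

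$$b^c/\Lambda\le|L_c|\le|V_c|\le\Lambda b^c\qquad\text{for all }c\le D+1.$$

*Proof.* An exploration of at most $n^{0.4}$ vertices couples with a Poisson$(b)$ branching process $(Z_c)$, with error $O(n^{-0.2})$. The maximal inequality for the martingale $Z_c/b^c$ gives the upper bound with probability $1-O(1/\Lambda)$.

The lower bound is trivial for nonempty levels with $b^c\le\Lambda$. The probability of reaching generation $\lfloor\log_b\Lambda\rfloor$ and later dying out is $o(1)$. On survival, $Z_c/b^c$ has an almost surely positive limit (Kesten and Stigum, 1966), so $\inf_cZ_c/b^c>0$. Survival with this infimum below $1/\Lambda$ therefore has probability $o(1)$. ∎

A *halfspace* at layer $c$ is a set $\{v:\langle y,\phi_c(v)\rangle\ge\theta\}$. By the Sauer–Shelah lemma, each layer has at most $(n+1)^{d+1}$ of them.

**Lemma 5 (Large halfspaces).** *With probability $1-o(1)$, in each of $O(\Lambda)$ layers, every halfspace of size at least $\sqrt n$ contains more than $n^{0.4}$ active vertices.*

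*Proof.* Vertices are active independently, each with probability at least $1/2$. A given halfspace violates the claim with probability $e^{-\Omega(\sqrt n)}$. A union bound applies because $d\Lambda=o(\sqrt n)$. ∎

**Lemma 6 (Negligible errors).** *Consider a bare cascade, or either construction in Theorem 3. Errors of size $n^{O(1)}e^{-\Lambda^3}$ in each of $O(\Lambda)$ layers change every state by at most $e^{-\Lambda^2}$.*

*Proof.* Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, LN is $n^C$-Lipschitz, and $\Phi_\theta$ is $(n+1)$-Lipschitz. Each layer is thus $n^{O(1)}$-Lipschitz, and the total amplification is $e^{O(\Lambda^2)}$. ∎

**Kleitman's inequality (1970).** If $a_1,\dots,a_N$ are Euclidean vectors of norm at least $\tau>0$, and the $\sigma_j$ are independent uniform signs, then for every vector $a$,

$$\mathbb P\Big[\Big\|a+\sum_j\sigma_ja_j\Big\|<\tau\Big]\le2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}.\tag{1}$$

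## B Freshness: the state does not anticipate the next hop

**Setup.** Fix a bare cascade and $D=O(\Lambda)$. Partition $[n]$ into $M=n^{0.4}$ blocks of size $O(n/M)$. Block $j$ holds the sets $X_s$ of its vertices.

The following deterministic protocol maintains an approximate state $\hat z_c$, starting from $\hat z_0=u_r$. Write $\hat\ell_c(v)=\langle\hat z_c,\phi_c(v)\rangle$. In round $c$, all blocks simultaneously announce:

1. the sets $X_s$ of their vertices in $L_c$;
2. the logarithm of their softmax denominator and their softmax average of the values, both computed from $\hat\ell_c$ over their own edges.

Each real number is rounded to a multiple of $e^{-\Lambda^3}$, and a block without edges says so. Combining the messages gives $\hat z_{c+1}$. By Lemma 6,

$$\|\hat z_c-z_c\|\le e^{-\Lambda^2}.\tag{2}$$

Let $\Pi_c$ be the transcript of rounds $0,\dots,c-1$. It determines $\hat z_c$, $V_c$ and all $X_s$ with $s\in V_{c-1}$. Write $X_{L_c}=(X_s)_{s\in L_c}$. Call $\Pi_c$ *fresh* if the law of $X_{L_c}$ given $\Pi_c$ is within total variation $n^{-0.02}$ of the product of the unconditional laws.

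**Lemma 7 (Freshness).** *With probability $1-o(1)$, $\Pi_c$ is fresh for every $c\le D$ with $|V_c|\le n^{0.18}$.*

*Proof.* **Step 1: rectangles.** The inputs producing a given transcript form a product $\prod_j\mathcal R_j$ over the blocks. Given the transcript, the blocks are therefore independent, and block $j$ has its prior law conditioned on $\mathcal R_j$.

**Step 2: information in a clean block.** Fix $c$, and call a block *clean* if it is disjoint from $V_c$. In rounds $0,\dots,c$, a clean block sends only messages of the second kind. These take at most $e^h$ joint values, where $h=n^{0.34}\gg d\Lambda^4$.

Fix the data of all blocks other than $j$. The transcript $\Pi_{c+1}$ is then determined by the messages of block $j$, and its fibres are the sets $\mathcal R_j$. So the probability that $j$ is clean and $\mathcal R_j$ has prior mass below $e^{-2h}$ is at most $e^{-h}$.

For $s$ in a clean block, let $\iota_s$ be the KL divergence of the law of $X_s$ given $\Pi_{c+1}$ from its prior. Conditioning on $\mathcal R_j$ has divergence $\log(1/\mathbb P[\mathcal R_j])$. Divergence from a product measure dominates the sum of the marginal divergences. Hence, except with probability $Me^{-h}$,

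$$\sum_{s\text{ in clean blocks}}\iota_s\le2hM.\tag{3}$$

**Step 3: induction.** The empty transcript is fresh. Condition on a fresh $\Pi_c$ with $|V_c|\le n^{0.18}$. The numbers $\iota_s$ are now functions of the data of the clean blocks, so they are independent of $X_{L_c}$.

At a cost of $n^{-0.02}$, we may compute probabilities as if $X_{L_c}$ had its prior law. Each vertex outside $V_c$ then joins $L_{c+1}$ independently, with probability at most $bn^{-0.82}$. The vertices of $L_{c+1}$ lie in distinct clean blocks except with probability $O(n^{0.36}/M)=O(n^{-0.04})$.

Under (3), the expected sum of $\iota_s$ over these vertices is $O(n^{-0.82}hM)=O(n^{-0.08})$. By Markov's inequality, the sum is at most $n^{-0.04}$ except with probability $O(n^{-0.04})$.

When both events occur, Step 1 and Pinsker's inequality show that $\Pi_{c+1}$ is fresh. Summing the errors over $O(\Lambda)$ rounds proves the lemma. ∎

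## C One layer with random labels

**Setup.** Fix maps $\phi,\psi:[n]\to\mathbb R^d$, a vector $y_0$, and finitely many *slots* $j$ with weights $x_j>0$. Some slots are *marked*. Give the slots independent uniform labels $t_j\in[n]$, and put

$$y=y_0+\sum_jx_j\psi(t_j),\qquad Y(v)=\langle y,\phi(v)\rangle,\qquad Y_j=Y(t_j).$$

In App. D, the slots will be the frontier edges, and a slot will be marked when its target is active.

For a pair $P=(t,t')\in[n]^2$, write $\psi(P)=\psi(t)-\psi(t')$, and likewise $\phi(P)$. Let

$$\Gamma(P,P')=\langle\psi(P),\phi(P')\rangle .$$

For independent uniform pairs $P,P'$, choose quantiles $g$ (the *gain*) and $\chi\ge0$ (the *crosstalk*) such that

$$\mathbb P[\Gamma(P,P)<g]\le\Lambda^{-3}\le\mathbb P[\Gamma(P,P)\le g],$$

$$\mathbb P[|\Gamma(P,P')|>\chi]\le\Lambda^{-10}\le\mathbb P[|\Gamma(P,P')|\ge\chi].$$

Call $P$ *good* if $\Gamma(P,P)\ge g$. Say that $P$ *hits* $P'$ if $|\Gamma(P,P')|\ge g/d$. Densities of sets of pairs are relative to $[n]^2$.

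For Theorem 1(I), put $N_*=2d$. For Theorem 1(II), where $\phi(v)=\beta u_v$ and $\psi(v)=\alpha u_v$, put $N_*=32\bar\rho^2d$. The Welch bound $\bar\rho^2\ge(n-d)/(d(n-1))$ gives $1\le N_*\le32d$ in both cases.

**Lemma 8 (Rank forces hits).** *Let $g>0$, and let $W$ be a set of good pairs of density at least $1/4$. For independent uniform $P,P'\in W$, the probability that $P$ hits $P'$ is at least $1/N_*$.*

*Proof.* Join two distinct members of $W$ if either hits the other. On an independent set of size $d+1$, the matrix $\Gamma$ would be strictly diagonally dominant, hence nonsingular. Its rank is at most $d$, so there is no such set.

By Turán's theorem, at least $|W|^2/d$ choices of $(P,P')$ are equal or adjacent. Good pairs hit themselves, so at least half of these choices are hits. This proves the general case, and also the scalar case when $\bar\rho\ge1/4$.

In the remaining scalar case, $g>0$ forces $\alpha\beta>0$, and we may rescale to $\alpha\beta=1$. Then $|\Gamma|\le4$ and $g\le4$. Pairs with no common vertex have $|\Gamma|\le4\bar\rho$. The second moment matrix $\Sigma$ of $u_t-u_{t'}$ over $W$ has trace at least $1$. Therefore

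$$\frac1d\le\|\Sigma\|_F^2=\mathbb E\,\Gamma(P,P')^2\le\frac{16}{d^2}+O\Big(\frac1n\Big)+16\bar\rho^2\,\mathbb P[P\text{ hits }P'],$$

where the $O(1/n)$ term accounts for common vertices. The first two terms on the right are $o(1/d)$, and the claim follows. ∎

Put $m=\lceil\Lambda\rceil$ and $m'=\lceil(1+b)m/2\rceil$. Fix an integer $q\ge3$ with $(1-2/q)(1+b)/2\ge1$. A *$\Delta$-group* consists of $q-1$ slots of equal weight and one *special* slot whose weight differs from theirs by at least $\Delta>0$.

**Lemma 9 (One layer).** *Suppose that at least $\Lambda^{35}\sqrt{N_*}$ marked slots have weight at least $w$, and at least $\Lambda^{35}\sqrt{N_*}$ have weight at most $w$. The following hold with probability $1-O(\Lambda^{-2})$.*

*(a) Spread. Two marked slots satisfy $|Y_i-Y_j|\ge\Lambda^7w\chi$.*

*(b) Margin. For some marked slot $j$, at least $\sqrt n$ vertices $v$ satisfy $Y(v)\ge Y_j-\frac w2(g_++\Lambda^4\chi)$.*

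*(c) Seed. If $g>0$, then $m$ disjoint pairs of slots satisfy $|Y_i-Y_j|\ge wg/\sqrt n$.*

*(d) Amplification. If $g>0$ and $m'$ disjoint $\Delta$-groups are specified in advance, then $m$ disjoint pairs of slots satisfy $|Y_i-Y_j|\ge\Delta(g/2-m'\chi)$.*

*Proof.* To *split* a slot $j$, draw a uniform pair $P_j$ and a uniform sign $\sigma_j$. Use the first entry of $P_j$ as the label if $\sigma_j=1$, and the second otherwise. Call the unused entry $t_j'$. Splitting preserves the law of the labels, and gives

$$y=\bar y+\frac12\sum_{j\text{ split}}\sigma_jx_j\psi(P_j),\tag{4}$$

where $\bar y$ does not depend on the signs. We prove the four parts separately and take a union bound.

**(a)** Assume $\chi>0$, since otherwise the claim is trivial. Call $P'$ *noisy* if $\mathbb P_P[|\Gamma(P,P')|\ge\chi]\ge\Lambda^{-10}/2$. Noisy pairs have density at least $\Lambda^{-10}/2$.

Reveal the labels of $\Lambda^{11}$ disjoint pairs of marked slots. Except with probability $e^{-\Omega(\Lambda)}$, one of these label pairs, $P'=(t_i,t_{i'})$, is noisy. Split $\Lambda^{31}$ other slots of weight at least $w$. By a Chernoff bound, at least $\Lambda^{20}$ of them have $|\Gamma(P_j,P')|\ge\chi$, except with probability $e^{-\Omega(\Lambda)}$.

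By (4), $Y_i-Y_{i'}$ is then a signed sum with $\Lambda^{20}$ coefficients of size at least $w\chi/2$. Cover $[-\Lambda^7w\chi,\Lambda^7w\chi]$ by $O(\Lambda^7)$ open intervals of radius $w\chi/2$. By (1), the sum lands in their union with probability $O(\Lambda^{-3})$.

**(b)** Split $\Lambda^4$ marked slots of weight at most $w$. For each of them,

$$Y_j-Y(t_j')=\sigma_j\langle\bar y,\phi(P_j)\rangle+\frac{x_j}2\Gamma(P_j,P_j)+\frac12\sum_{l\ne j}\sigma_j\sigma_lx_l\Gamma(P_l,P_j).$$

With probability $1-O(\Lambda^{-2})$, we have $|\Gamma(P_l,P_j)|\le\chi$ for all $l\ne j$, and $\Gamma(P_j,P_j)\le g$ for at least $\Lambda/2$ indices. Except with further probability $2^{-\Lambda/2}$, the first term is nonpositive for one of those indices. For that index,

$$Y_j-Y(t_j')\le\tfrac w2(g_++\Lambda^4\chi).$$

The unused entries are uniform and independent of the labels, hence of $Y$. So with probability $1-O(\Lambda^4/\sqrt n)$, none of them is among the top $\lceil\sqrt n\rceil$ vertices ranked by $Y$. This gives (b).

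**(c)** Put $N=\Lambda^7\sqrt{N_*}$. Split $N$ slots of weight at least $w$. From the other slots, form $m$ disjoint *batches*, each of $N$ disjoint pairs of slots.

Fix a batch and reveal its label pairs $P'_1,\dots,P'_N$ in order. Let $H$ be the set of pairs that hit some pair revealed so far. Suppose $H$ has density below $1/4$. Then the set $W$ of good pairs outside $H$ has density at least $2/3$.

Let $W'\subseteq W$ consist of those $P'$ for which $\{P\in W:P\text{ hits }P'\}$ has density below $1/(4N_*)$. If $W'$ had density at least $1/4$, Lemma 8 applied to $W'$ would contradict its definition. So the next label pair lies in $W\setminus W'$ with probability at least $1/3$. When it does, the density of $H$ grows by at least $1/(4N_*)$.

Except with probability $e^{-\Omega(N)}$, the final density of $H$ is therefore at least $\min\{1/4,N/(16N_*)\}$. The expected number of split slots with $P_j\in H$ is then at least $\Lambda^7/4$. There are at least $\Lambda^6$ such slots, except with probability $e^{-\Omega(\Lambda)}$.

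Now consider the vector $(\langle y,\phi(P_i')\rangle)_{i\le N}$ of differences in the batch. By (4), each such slot contributes a random sign times a vector of norm at least $wg/(2d)$. By (1), the vector of differences has norm at least $wg/(2d)$ with probability at least $1-\Lambda^{-3}$. One coordinate then has size at least

$$\frac{wg}{2d\sqrt N}\ge\frac{wg}{\sqrt n},$$

because $d\sqrt N\le n^{5/12+o(1)}$. A union bound over the $m$ batches gives (c).

**(d)** Let $\Delta_i$ be the signed excess weight of the special slot in group $i$. Order the groups so that $|\Delta_1|\ge|\Delta_2|\ge\cdots$.

Generate the labels of group $i$ from a uniform tuple $(v_{i,1},\dots,v_{i,q})$ and an independent uniform cyclic shift. The special slot receives $v_{i,\tau_i}$, with $\tau_i$ uniform on $[q]$. Then

$$y=y'+\sum_i\Delta_i\psi(v_{i,\tau_i}),$$

where $y'$ does not depend on the shifts.

Consider the $O(\Lambda)$ pairs $(v_{i,a},v_{i,a'})$ with $a\ne a'$. With probability $1-O(\Lambda^{-2})$, all are good, and any two from different groups have $|\Gamma|\le\chi$. Condition on such tuples and on all labels outside the groups. Reveal the shifts in order.

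Given $\tau_1,\dots,\tau_{i-1}$, define for $a\in[q]$

$$y^a=y'+\sum_{l<i}\Delta_l\psi(v_{l,\tau_l})+\Delta_i\psi(v_{i,a})+\sum_{l>i}\Delta_l\psi(v_{l,1}).$$

Call $a$ *flat* if the $q$ numbers $\langle y^a,\phi(v_{i,\cdot})\rangle$ have range less than $|\Delta_i|g/2$. For $a\ne a'$ and $P=(v_{i,a},v_{i,a'})$,

$$|\langle y^a-y^{a'},\phi(P)\rangle|=|\Delta_i|\,\Gamma(P,P)\ge|\Delta_i|g.$$

Hence at most one value of $a$ is flat.

Because of the ordering, replacing $y^{\tau_i}$ by $y$ changes any difference within group $i$ by at most $m'|\Delta_i|\chi$. So whenever $\tau_i$ is not flat, group $i$ contains a pair of the required kind. This has conditional probability at least $1-1/q$. By binomial domination, it happens in at least $(1-2/q)m'\ge m$ groups, except with probability $e^{-\Omega(\Lambda)}$. ∎

## D Proof of Theorem 1: the birthday barrier

**Setup.** Since $\mathcal H_D$ decreases in $D$, take the least $D$ allowed. Then $b^D\le n^{1/6+o(1)}$. Let $c_0$ be the least integer with $b^{c_0}\ge\Lambda^{37}\sqrt{N_*}$, and define

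$$\delta_{c_0+1}=n^{-1/2},\qquad\delta_{c+1}=2\Lambda\min\{\delta_c,1\}.$$

Then $\delta_{c_1}=2\Lambda$ for some $c_1\le c_0+\Lambda/(2\log\Lambda)+3$. For large $n$, we have $c_1<D$.

Let $\bar\ell_c$ be a median of $\hat\ell_c$ on $L_c$. For $c>c_0$, call $v\in L_c$ an *outlier* if $|\hat\ell_c(v)-\bar\ell_c|\ge\delta_c$. Let $\mathcal O_c$ be the event that there are at least $m$ outliers. It is determined by $\Pi_c$.

**Strategy.** Steps 1 and 2 show that the conclusions of Lemma 9 hold at every relevant layer of the actual graph. Steps 3 to 5 are deterministic, and show that $\mathcal H_D$ then forces $\mathcal O_{c_1}$.

**Step 1: an ideal experiment.** Fix $c_0\le c\le c_1$ and a transcript $\Pi_c$ with

$$\Lambda^{36}\sqrt{N_*}\le|L_c|\le|V_c|\le n^{0.18}.\tag{5}$$

Give each $s\in L_c$ an independent $\mathrm{Bin}(n-1,b/n)$ number of outgoing slots. Mark each slot independently with probability $1-(1-b/n)^{n-1}$. Finally, draw independent uniform labels.

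Let $\hat Z$ be the sum of $e^{\hat\ell_c(\text{source})}$ over the slots and the known edges with source in $V_{c-1}$. Give each of these the weight $x=e^{\hat\ell_c(\text{source})}/\hat Z$. We apply App. C with

$$\phi=\phi_{c+1},\qquad\psi=\psi_c,\qquad w=e^{\bar\ell_c}/\hat Z,\qquad y_0=\hat z_c+\sum_{s\to t,\ s\in V_{c-1}}x_{s\to t}\psi_c(t).$$

None of these depends on the labels.

At least half of $L_c$ lies weakly on each side of the median. By Chernoff bounds, the following hold except with probability $e^{-\Omega(\Lambda)}$:

- The hypothesis of Lemma 9 is satisfied.
- Each side of the median contains $\Omega(|L_c|)$ vertices with at least $q-1$ slots.
- If $\mathcal O_c$ holds, the first $m$ outliers have at least $m'$ slots in total. This is where we use $b>(1+b)/2$.

Under $\mathcal O_c$, combine each of these $m'$ slots with $q-1$ slots of one vertex on the opposite side of the median. Use distinct vertices, none of them among the first $m$ outliers. This gives $m'$ disjoint $\Delta$-groups with

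$$\Delta=w(1-e^{-\delta_c})\ge\tfrac w2\min\{\delta_c,1\}.\tag{6}$$

Let $\mathcal E_c$ be the event that the three statements above and the conclusions of Lemma 9 all hold. In the ideal experiment, it has probability $1-O(\Lambda^{-2})$.

**Step 2: transfer to the graph.** In the actual graph, the slots are the edges of $F_c$, listed at each source in uniformly random order. Their labels are their targets, and a slot is marked if its target is active.

Suppose first that $X_{L_c}$ has its prior law. Then the degrees and labels couple with the ideal ones, with all labels distinct and outside $V_c$, except with probability $O(n^{-1/2})$. For fresh $\Pi_c$, passing to the true law of $X_{L_c}$ costs $n^{-0.02}$.

Next, $\Pi_{c+1}$ determines $X_{L_c}$. Given a fresh $\Pi_{c+1}$ with distinct new labels, the marks are within total variation $n^{-0.02}$ of their ideal law. Hence

$$\mathbb P\big[(5)\text{ holds},\ \Pi_c\text{ and }\Pi_{c+1}\text{ are fresh},\ \mathcal E_c\text{ fails}\big]=O(\Lambda^{-2}).$$

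Sum over the $O(\Lambda)$ layers and apply Lemmas 4, 5 and 7. Outside an event of probability $o(1)$, $\mathcal H_D$ implies the conclusions of Lemmas 4 and 5, the bounds (5), and $\mathcal E_c$ for all $c_0\le c\le c_1$. Assume all of these together with $\mathcal H_D$. We derive a contradiction.

**Step 3: $Y$ approximates the next logits.** Extend $x$ by zero to the edges with source outside $V_c$. By (H2) and (2),

$$\|a^{(c)}-x\|_1\le2n^{-K}+2n^Ce^{-\Lambda^2},\qquad\|\tilde z_{c+1}-y\|\le3n^{C-K}.$$

Put $\nu=1/\max\{\|\tilde z_{c+1}\|,n^{-C}\}\le n^C$. Since $K\ge3C+48$, every vertex $v$ satisfies

$$|\ell_{c+1}(v)-\nu Y(v)|\le\frac1n,\qquad|\hat\ell_{c+1}(v)-\nu Y(v)|\le\frac1n.\tag{7}$$

**Step 4: holding the frontier forces a large gain.** The labels of marked slots are sources of edges in $F_{c+1}$. By (H1), their logits differ by at most $\Lambda$. Lemma 9(a) and (7) give

$$\nu w\chi\le2\Lambda^{-6}.$$

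The vertices in Lemma 9(b) form a halfspace of size at least $\sqrt n$. By Lemma 5, it contains an active vertex $v\notin V_{c+1}$. Conditions (H1) and (H2) give $\ell_{c+1}(t_j)-\ell_{c+1}(v)\ge(K-1)\Lambda$. Therefore

$$\tfrac12\nu w(g_++\Lambda^4\chi)\ge(K-1)\Lambda-2/n.$$

Combining the last two displays,

$$g>0,\qquad\nu wg\ge K\Lambda,\qquad m'\chi\le g/4.\tag{8}$$

**Step 5: imbalances appear and grow.** If $m$ disjoint pairs of vertices in $L_{c+1}$ have $\hat\ell_{c+1}$-gaps of at least $2\delta_{c+1}$, then each pair contains an outlier, and $\mathcal O_{c+1}$ holds.

At $c=c_0$, Lemma 9(c), (7) and (8) give $m$ disjoint pairs with gaps of at least

$$K\Lambda n^{-1/2}-2/n\ge2\delta_{c_0+1}.$$

At $c>c_0$, assume $\mathcal O_c$. Then Lemma 9(d) and (6)–(8) give $m$ disjoint pairs with gaps of at least

$$\frac{\nu\Delta g}4-\frac2n\ge\frac{K\Lambda}8\min\{\delta_c,1\}-\frac2n\ge2\delta_{c+1}.$$

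**Putting it together.** By induction, $\mathcal O_{c_1}$ holds. Each group built at layer $c_1$ then contains two frontier edges whose approximate logits differ by at least $2\Lambda$. By (2), the ratio of their attention weights exceeds $n$. This contradicts (H1), so $\mathbb P[\mathcal H_D]=o(1)$. The two choices of $N_*$ give parts (I) and (II). ∎

## E Proofs of Theorems 2 and 3

### E.1 Sparse codes and masking

Given $R\le d$, use $R$ disjoint sets of $Q=\lfloor d/R\rfloor$ coordinates. Each vertex independently chooses one uniform coordinate in each set, and $u_v$ equals $R^{-1/2}$ on its chosen coordinates. All inner products are nonnegative. For $S\subseteq[n]$, put

$$\mu(S)=\max_{v\in[n]}\sum_{t\in S\setminus\{v\}}\langle u_v,u_t\rangle .$$

**Lemma 10 (Sparse codes).** *Fix a nonempty $S$ with $R^2|S|\le d/2$. With probability $1-n^{-\omega(1)}$, both $\mu(S)$ and $\bar\rho$ are at most $\Lambda/R$. The embeddings of $S$ are orthonormal except with probability $R^2|S|^2/d$.*

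*Proof.* For fixed $v$, the sum multiplied by $R$ is binomial with mean at most $R|S|/Q\le1$. It exceeds $\Lambda$ with probability at most $(e/\Lambda)^\Lambda$. Take a union bound over $v$. Applying the same bound to all singletons controls $\bar\rho$. Finally, two given vertices share a coordinate with probability at most $R/Q\le2R^2/d$. ∎

We use the lemma with $S=V_{D+1}$, which is independent of the code. Averaging then gives a deterministic code for which the stated properties fail on only an $o(1)$ fraction of graphs. In E.2–E.4 we assume $F_D\ne\emptyset$ and the conclusions of Lemmas 4 and 10.

In each construction we analyse a *masked* cascade, whose attention is restricted to sources in $L_c$ or in $V_c$. We check that along the masked trajectory, the logits of permitted sources exceed all others by at least $\Lambda^3$. Removing the mask at such a state changes the next state by at most $n^{O(1)}e^{-\Lambda^3}$. By Lemma 6, the true trajectory stays within $e^{-\Lambda^2}$ of the masked one. This gives (H2). It also gives (H1) whenever the permitted logits have range $o(1)$.

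### E.2 Proof of Theorem 2

Take $R=\lceil\Lambda/\rho\rceil$ and $\alpha_c=\beta_c=n$. Then $R|S|=O(\sqrt d/\Lambda)$. So the embeddings of $S$ are orthonormal, and $\mu(S),\bar\rho\le\rho\le1/2$.

Mask attention to $L_c$. We show by induction that the logits on $L_c$ are equal and have the required margin. At $c=0$, the margin is at least $n/2$. If the claim holds at $c$, then

$$\tilde z_{c+1}=z_c+\frac n{|L_{c+1}|}\sum_{t\in L_{c+1}}u_t,$$

and $z_c$ lies in the span of the embeddings of $V_c$.

For $v\in L_{c+1}$, the readout $\langle\tilde z_{c+1},u_v\rangle$ is exactly $n/|L_{c+1}|$. For every other vertex, it is at most $1+n/(2|L_{c+1}|)$. Since $|L_{c+1}|\le n^{1/6}$ and $\|\tilde z_{c+1}\|\le n+1$, the next logit margin is $\Omega(n^{5/6})$. ∎

### E.3 Proof of Theorem 3(I)

**Setup.** Take $R=\lceil\Lambda^{15}\rceil$. Then $R^2|S|=O(d/\Lambda)$, so $\mu:=\mu(S)\le\Lambda^{-14}$. By Gershgorin's theorem, the Gram matrix of $S$ has its spectrum in $[1-\mu,1+\mu]$. Put $k_c=|V_c|$ and

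$$\varepsilon=\Lambda^{-10},\qquad\beta_c=\Lambda^4b^{c/2},\qquad\alpha_c=b^{c/2},\qquad\theta_c=\Lambda^{-2}b^{-c/2}.$$

Mask attention to $V_c$. We prove by induction that $z_c=\sum_{v\in V_c}\xi_vu_v$ with $\xi_v=k_c^{-1/2}(1\pm\varepsilon)$. This holds at $c=0$.

**Step 1: attention.** Put $\lambda=\beta_ck_c^{-1/2}\in[\Lambda^{3.5},\Lambda^{4.5}]$. The logits are $\lambda(1\pm2\varepsilon)$ on $V_c$, and at most $2\mu\lambda$ elsewhere. So the margin exceeds $\Lambda^3$, and the permitted logits have range $O(\Lambda^{-5.5})$.

Each of the $k_{c+1}-1$ permitted edges therefore has attention $(1+o(1))/(k_{c+1}-1)$. By Lemma 4,

$$\tilde z_{c+1}=\sum_{v\in V_{c+1}}p_vu_v,\qquad\frac{\Lambda}{2b}\,\theta_c\le p_v\le3\Lambda^3\theta_c.$$

**Step 2: the clip.** For every vertex $v$, the crosstalk

$$e_v=\sum_{t\in V_{c+1}\setminus\{v\}}p_t\langle u_t,u_v\rangle$$

lies in $[0,3\Lambda^{-11}\theta_c]$. The readout is $p_v+e_v>\theta_c$ on $V_{c+1}$, and $e_v<\theta_c$ elsewhere. Hence

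$$\Phi_{\theta_c}(\tilde z_{c+1})=\sum_{v\in V_{c+1}}(\theta_c-e_v)u_v.$$

This vector has norm $\theta_c\sqrt{k_{c+1}}(1+O(\Lambda^{-11}))$, which exceeds $n^{-C}$. After normalisation, its coefficients are $k_{c+1}^{-1/2}(1+O(\Lambda^{-11}))$. This closes the induction. The distance to the equal-weight state follows from the bound on the Gram matrix. ∎

### E.4 Proof of Theorem 3(II)

Use the code, $\varepsilon$ and $\beta_c$ of E.3, with the update

$$z_{c+1}=\mathrm{LN}\Big(z_c+n\sum_{s\to t}\big(2a^{\beta_c}_{s\to t}-a^{2\beta_c}_{s\to t}\big)u_t\Big).$$

Mask both heads to $L_c$. The induction hypothesis, which holds at $c=0$, is

$$z_c=\sum_{v\in L_c}\xi_vu_v+f_c,\qquad\xi_v=|L_c|^{-1/2}(1\pm\varepsilon),\qquad\|f_c\|\le n^{-1/2}.$$

Put $\lambda=\beta_c|L_c|^{-1/2}\in[\Lambda^{3.5},\Lambda^{4.5}]$. Since $|L_c|\le n^{1/3}$, the first head has logits $\lambda(1\pm2\varepsilon)$ on $L_c$, and at most $\varepsilon\lambda$ elsewhere. Both heads thus have the required margin and range.

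Let $\zeta_e=O(\Lambda^{-5.5})$ be the first head's logits, centred to have mean zero over $e\in F_c$. Expanding the exponentials gives

$$a_e^{\beta_c}=\frac{1+\zeta_e+O(\Lambda^{-11})}{|F_c|},\qquad a_e^{2\beta_c}=\frac{1+2\zeta_e+O(\Lambda^{-11})}{|F_c|}.$$

The linear terms cancel in $2a_e^{\beta_c}-a_e^{2\beta_c}$. So the heads write the coefficient $n(1+O(\Lambda^{-11}))/|L_{c+1}|$ on each vertex of $L_{c+1}$.

Their output has norm $n|L_{c+1}|^{-1/2}(1+O(\Lambda^{-11}))\ge n^{5/6}/2$. After normalisation, the old state contributes a vector $f_{c+1}$ of norm at most $n^{-1/2}$, and the new coefficients satisfy the hypothesis. ∎

### E.5 Proof of Theorem 3(III)

Take the least $D$ allowed, so that Lemma 4 applies. Let $J$ be the set of active vertices of $L_D$. With probability $1-o(1)$, all out-degrees are at most $\Lambda$ and the conclusions of Lemmas 4 and 5 hold. On $\mathcal H_D$, we then have $|J|\ge|L_{D+1}|/\Lambda\ge d\Lambda$.

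By (H1) and (H2), the halfspace $\{v:\ell_D(v)\ge\min_J\ell_D\}$ contains no active vertex outside $V_D$. By Lemma 5, it has fewer than $\sqrt n$ elements. It also contains $J$.

By symmetry, given its size, $J$ is a uniform subset of $[n]\setminus\{r\}$. So the probability that $|J|\ge d\Lambda$ and $J$ lies in some halfspace of size below $\sqrt n$ is at most

$$(n+1)^{d+1}\Big(\frac{\sqrt n}{n-1}\Big)^{d\Lambda}=o(1).\qquad∎$$
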